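# HOW MANY ESTIMATING EQUATIONS ARE NEEDED TO IMPROVE ON THE MAXIMUM BIAS OF TYLER'S ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

Adrover proved that Tyler's estimator of shape has the smallest maximum bias among monotone M-estimators. We determine how far this optimality extends. We consider arbitrary regular affine equivariant systems of estimating equations, with any auxiliary parameters, at an $m$-variate unimodal elliptical model with known location. The maximum bias is taken over all roots. Tyler's estimator is bias-minimax among all systems with fewer than $N=\binom{m+3}{4}-1$ equations, so none of them withstands a contamination of $1/m$. For large $m$ this threshold is exact: we construct a system of $N$ equations whose logarithmic bias is $O(\varepsilon\log(1/\varepsilon))$, uniformly in $m$, for contamination $\varepsilon$ below an absolute constant. With $m(m+1)/2$ further equations, the root is also unique throughout the contamination neighborhood.

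**1. Introduction.** The M-estimators of scatter of Maronna (1976) are affine equivariant and are uniquely determined by their estimating equations. Their weakness is a breakdown point of at most $1/(m+1)$ in dimension $m$. The distribution-free estimator of Tyler (1987) reaches $1/m$ [Dümbgen and Tyler (2005)]. Maronna and Yohai (1990) conjectured that it minimizes the maximum bias among M-estimators, and Adrover (1998) proved this for monotone M-estimators with known location.

Higher breakdown points have been obtained by global optimization, as with S-estimators, projection estimators [Maronna, Stahel and Yohai (1992)] and deepest matrices [Chen, Gao and Ren (2018)]. S-estimators satisfy estimating equations too [Lopuhaä (1989)], but are not determined by them. One may therefore ask whether the barrier $1/m$ and the optimality of Tyler's estimator are peculiar to Maronna's equations, or belong to the method of estimating equations itself. We show that the answer depends on the number of equations. Put $N=\binom{m+3}{4}-1$. With location known and bias measured over all roots, our results are as follows.

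1. At a unimodal elliptical model, for every $m\ge2$ and every $\varepsilon$, Tyler's functional is bias-minimax among all regular affine equivariant systems of fewer than $N$ equations. No form or monotonicity is imposed on the equations.
2. There are absolute constants $m_0,\varepsilon_0,C$ with the following property. For $m\ge m_0$, a regular system of exactly $N$ equations has logarithmic maximum bias at most $C\varepsilon\log(1/\varepsilon)$, at every elliptical model and for all $\varepsilon\le\varepsilon_0$.
3. Under the same conditions, a system of $N+m(m+1)/2$ equations obeys the same bound and has exactly one root at each distribution of the neighborhood. On large uncontaminated samples, its shape estimate is Tyler's.

Statement 3 provides an affine equivariant M-functional that is determined by its equations near elliptical models and has a breakdown point there which does not decrease with the dimension. At the normal model, a version with unknown location also has a unique root and bounded bias.

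The reason for statement 1 is symmetry. At a spherical distribution, the estimating functions span a representation of the orthogonal group. With fewer than $N$ of them, there is no room for spherical harmonics of degree four. The equations then see only angular moments of degree at most three, and these can be falsified at exactly the cost that appears in the bias of Tyler's functional.

Several ingredients come from earlier work. Matching moments along a hidden direction is the device behind the statistical query bounds of Diakonikolas, Kane and Stewart (2017). Counting equations as a measure of complexity appears in Frongillo and Kash (2021). Downweighting by fourth moments is due to Diakonikolas et al. (2019), and matrix-valued outlier scores to Dong, Hopkins and Li (2019). Novikov (2025) filters spatial signs and obtains the rate $\varepsilon\log(1/\varepsilon)$ for elliptical laws, under conditions on the dimension and the effective rank. Thus the rate is not new; it is within a logarithm of the two-point bound of He and Simpson (1993). Zhu, Jiao and Steinhardt (2022) show that minimizing kurtosis over weights can have bad stationary points, and replace the gradient by a quasi-gradient. Our second system combines the two: a quasi-gradient excludes distant roots, and the exact gradient gives uniqueness among the others. The threshold and the uniqueness theorem are, to our knowledge, new.

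Section 2 defines systems of estimating equations and their bias. Section 3 gives the lower bound, Section 4 constructs the two systems, and Section 5 draws the consequences. The Appendix contains the proofs.

**2. Definitions and notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm. Let $\mathscr S$ be the space of symmetric $m\times m$ matrices of trace zero, with the Frobenius inner product. Its dimension is $d=m(m+1)/2-1$, and Id denotes its identity operator.

A *shape* is a positive definite matrix of determinant one. For shapes $V,V_0$, let $\gamma(V,V_0)$ be the condition number of $V_0^{-1/2}VV_0^{-1/2}$, and put
$$\rho(V,V_0)=|\log(V_0^{-1/2}VV_0^{-1/2})|.$$
This is the affine invariant Riemannian distance, and $\log\gamma\le\sqrt2\,\rho$.

An *elliptical* law $F_0$ with shape $V_0$ is the law of $V_0^{1/2}z$, where $z$ is spherical and has no atom at $0$. It is *unimodal* if $z$ has a density $f_0(z'z)$ with $f_0$ nonincreasing. Its neighborhood $\mathscr F_\varepsilon$, $0<\varepsilon<1$, consists of all laws $(1-\varepsilon)F_0+\varepsilon H$.

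A *system of $k$ equations* consists of:

- a set $\Theta$ on which the nonsingular $m\times m$ matrices act;
- a shape $V(\theta)$ for each $\theta\in\Theta$, with $V(A\theta)$ proportional to $AV(\theta)A'$;
- a function $\Psi:\Re^m\times\Theta\to\Re^k$, Borel in its first argument.

We call $\theta$ a *root at $G$* if $E_G\Psi(z,\theta)$ exists and equals $0$. Besides the shape, $\theta$ may contain scales, locations, pilot estimates or anything else. Let $AG$ be the law of $Az$ when $z\sim G$. We use the following conditions.

(A1) $\theta$ is a root at $G$ if and only if $A\theta$ is a root at $AG$.

(A2) Each spherical law $G$ with a positive density has a root $\theta_G$ that is fixed by the orthogonal group $O(m)$.

(A3) The map $B\mapsto E_G\Psi(e^Bz,\theta_G)$, $B\in\mathscr S$, is defined near $0$ and has a nonzero derivative at $0$.

Condition (A2) follows from (A1) if the root exists and is unique, or if some equivariant rule selects a root. Condition (A3) asks that the equations react to a change of shape at first order. A system satisfying (A1)–(A3) is called *regular*. Its *maximum bias* is
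$$b(\Psi,F_0,\varepsilon)=\sup\{\gamma(V(\theta),V_0):\ G\in\mathscr F_\varepsilon,\ \theta\text{ a root at }G\},$$
taken to be infinite if some $G\in\mathscr F_\varepsilon$ has no root.

Put $c=\sqrt{m(m+2)/2}$, so that $2^{-1/2}\le c/m\le1$. For a unit vector $u$, define
$$X(u)=c\,(uu'-I/m)\in\mathscr S .$$
Then $|X|^2=d$. If $u$ has the uniform law $\sigma$ on the sphere, then $EX=0$ and $E\,X\otimes X=\mathrm{Id}$. Given a shape $V$, we write $u=V^{-1/2}z/|V^{-1/2}z|$ and $X=X(u)$. Estimating functions that depend on $u$ are set equal to zero at $z=0$. Tyler's equations are $E_GX=0$, a regular system of $d$ equations.

**3. Optimality of Tyler's functional below the threshold.** For $y\sim\sigma$ and $b\ge1$, let
$$g(b)=\frac1{m-1}\Big(1-mE\frac{y_1^2}{y_1^2+b(1-y_1^2)}\Big).$$
This function increases from $0$ to $1/(m-1)$. For $\varepsilon<1/m$, define $b_T(\varepsilon)$ by $g(b_T)=\varepsilon/(1-\varepsilon)$. For $\varepsilon\ge1/m$, put $b_T(\varepsilon)=\infty$. This is the bias function of Tyler's functional found in Theorem 3.1 of Adrover (1998). Since $(m-1)g(b)\le1-1/b\le\log b$,

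(3.1) $$\log b_T(\varepsilon)\ge(m-1)\varepsilon .$$

Let $h_j$ be the dimension of the space $\mathscr H_j$ of spherical harmonics of degree $j$. Then
$$h_2=d,\qquad h_4=\frac{(m-1)m(m+1)(m+6)}{24},\qquad N=h_2+h_4 .$$

**THEOREM 3.1.** *Let $m\ge2$ and let $F_0$ be unimodal elliptical. Suppose that a system of $k$ equations satisfies (A1) and (A2), and that either*

(a) *$k<h_4$, or*

(b) *$k<N$ and (A3) holds.*

*Then $b(\Psi,F_0,\varepsilon)\ge b_T(\varepsilon)$ for all $\varepsilon$, even if only contaminations with a density are allowed. Tyler's equations attain equality.*

REMARK. A procedure that estimates a bounded number of vectors and matrices, jointly or in stages, has $O(m^2)$ equations. For large $m$, part (a) applies to it under (A1) and (A2), whether or not it estimates location. Some estimators, such as S-estimators, select one root by a global minimization. For them, the theorem shows that the selection cannot be omitted: at $\varepsilon=1/m$ their equations have arbitrarily bad roots.

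**4. Estimating equations of fourth order.** Let $\mathscr Q$ be the space of symmetric tensors of order four, which has dimension $N+1$. The partial trace $Q\mapsto(\sum_kQ_{ijkk})$ sends $u^{\otimes4}$ to $uu'$, so it maps $\mathscr Q$ onto the symmetric matrices. Let $\mathscr Q_0$ consist of the tensors whose partial trace is a multiple of $I$, and $\mathscr Q_1$ of those whose partial trace is $I/m$. Their dimensions are $h_4+1$ and $h_4$.

Each $Q$ defines a self-adjoint operator $K$ on $\mathscr S$ by
$$\langle A,KB\rangle=c^2\sum Q_{ijkl}A_{ij}B_{kl}.$$
For $Q=u^{\otimes4}$ this operator is $X\otimes X$.

Fix a small tuning constant $a>0$. Put $p=2+\log d$ and $p'=p/(p-1)$. We measure excess kurtosis by
$$x=\|(K-\mathrm{Id})_+\|_p ,$$
where the subscript $+$ denotes the positive part. For $x>0$, define
$$P=\Big(\frac{(K-\mathrm{Id})_+}{x}\Big)^{p-1},\qquad \tau=\tau(x)=\frac{a^2}{\log^2(e+1/x)\,\max(1,ax)},\qquad U=\tau P .$$
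For $x=0$, put $\tau=0$ and $U=0$. Then $U$ is positive semidefinite and continuous in $Q$. Also $\|P\|_{p'}=1$ and $\operatorname{tr}P\le d^{1/p}\le e$, so

(4.1) $$\operatorname{tr}U\le e\tau\le ea^2,\qquad\langle U,K-\mathrm{Id}\rangle=\tau x\le a .$$

Given a further matrix $L\in\mathscr S$, define the score $s$ and the weight $w$ of an observation by
$$q=\langle X,UX\rangle,\qquad \ell=\frac{\langle L,X\rangle}{\max(1,\,|L|\sqrt{1+x}/a)},\qquad s=q+\ell,\qquad w=\frac1{\max(1,s)} .$$
Finally, let $J(u)$ be the self-adjoint operator on $\mathscr S$ given by
$$J(u)B=c\,\{(Buu'+uu'B)/2-(u'Bu)uu'\}.$$

*System I* has $L=0$, unknowns $V$ and $Q\in\mathscr Q_1$, and equations

(4.2) $$E_G\,w\,(u^{\otimes4}-Q)=0 .$$

The integrand has full trace zero, so these are $N$ equations in $N$ unknowns.

*System II* has unknowns $V$, $Q\in\mathscr Q_0$ and $L\in\mathscr S$, and equations

(4.3) $$E_G\,(w\,u^{\otimes4}-Q)=0,\qquad E_G\,w\,J(u)(2UX+L)=0 .$$

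These are $N+m(m+1)/2$ equations in as many unknowns.

Under a linear change of the data and the corresponding change of $V$, the vector $u$ is multiplied by an orthogonal matrix. We let that matrix act on $Q$ and $L$, and (A1) follows. At a spherical law, $(V,Q,L)=(I,E_\sigma u^{\otimes4},0)$ is a root with $w\equiv1$. The partial trace of the first estimating function at this root is Tyler's. Hence both systems are regular.

If $G$ has an atom at $0$, we replace $G$ by its conditional law given $z\ne0$, which has the same roots. At any root we then have

(4.4) $$E_GwX=0,\qquad E_Gw\,X\otimes X=\omega K,$$

where $\omega=E_Gw$ for System I and $\omega=1$ for System II. In particular, $V$ solves a weighted version of Tyler's equations.

We work with a class of distributions that includes empirical ones. Let $Y$ denote $X$ computed at $V=V_0$. We say that $G\in\mathscr G(V_0)$ if there is a measure $M\le G$ on $\Re^m\setminus\{0\}$ such that

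(4.5) $$M(\Re^m\setminus\{0\})\ge1-a^2,\qquad\Big|\int Y\,dM\Big|\le a,\qquad\Big\|\int Y\otimes Y\,dM\Big\|\le2 .$$

This class is convex. For $\varepsilon\le a^2$ it contains $\mathscr F_\varepsilon$, as is seen by taking $M=(1-\varepsilon)F_0$.

In the following lemmas, $a$ is a sufficiently small absolute constant and $m\ge m_0$, a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $a$.

**LEMMA 4.1.** *Let $G\in\mathscr G(V_0)$. Every root of either system satisfies*
$$E_Gw\ge1-3a,\qquad x\le C,\qquad\rho(V,V_0)\le C\sqrt a,\qquad|L|\le C\tau .$$
*Moreover, $\ell=\langle L,X\rangle$ and $E_GwJ\ge\mathrm{Id}/2$.*

**LEMMA 4.2.** *System II has at most one root at each $G\in\mathscr G(V_0)$.*

**LEMMA 4.3.** *Let $F_0$ be elliptical and $G\in\mathscr F_\varepsilon$ with $\varepsilon\le a^2$. Every root of either system satisfies $\rho(V,V_0)\le C_a\,\varepsilon\log(1/\varepsilon)$, where $C_a$ depends only on $a$. At $G=F_0$, each system has exactly one root.*

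**LEMMA 4.4.** *Both systems have a root at each $G\in\mathscr G(V_0)$.*

We now fix $a$ and put $\varepsilon_0=a^2/8$. The four lemmas give the following result.

**THEOREM 4.1.** *There are absolute constants $m_0$, $\varepsilon_0>0$ and $C_0$ such that the following holds for $m\ge m_0$, every elliptical $F_0$, every $\varepsilon\le\varepsilon_0$ and every $G\in\mathscr F_\varepsilon$. System I has a root at $G$, System II has exactly one root at $G$, and all these roots satisfy*
$$\rho(V,V_0)\le C_0\,\varepsilon\log(1/\varepsilon).$$

**5. The threshold and its consequences.** Let $\beta_k(\varepsilon)$ be the infimum of $b(\Psi,F_0,\varepsilon)$ over the regular systems with at most $k$ equations. Theorems 3.1 and 4.1 together yield our main result.

**THEOREM 5.1.** *Let $m\ge m_0$ and let $F_0$ be unimodal elliptical. Then*
$$\beta_k(\varepsilon)=b_T(\varepsilon)\quad\text{if }d\le k<N,$$
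$$\log\beta_k(\varepsilon)\le\sqrt2\,C_0\,\varepsilon\log(1/\varepsilon)\quad\text{if }k\ge N\text{ and }\varepsilon\le\varepsilon_0 .$$
*In particular, for $1/m\le\varepsilon\le\varepsilon_0$, the least number of equations in a regular system with finite maximum bias is exactly $\binom{m+3}{4}-1$.*

By (3.1), the improvement at $k=N$ also occurs for $\varepsilon<1/m$, provided $\varepsilon\le\varepsilon_0$ and $m-1>\sqrt2\,C_0\log(1/\varepsilon)$.

We next apply System II to empirical distributions.

**COROLLARY 5.1.** *Let $m\ge m_0$ and let $F_0$ be elliptical.*

(a) *For a sample of size $n$ from $F_0$, the following holds with probability at least $1-d(e/4)^{n/d}-4d/(a^2n)$. After any replacement of at most $\varepsilon_0n$ observations, System II has exactly one root, and $\gamma(V,V_0)\le2$.*

(b) *For samples from $G\in\mathscr F_\varepsilon$ with $\varepsilon\le\varepsilon_0$, almost surely the root is eventually unique and converges to the root at $G$.*

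(c) *For samples from $F_0$, almost surely $V$ equals Tyler's estimator for all large $n$.*

By (c), the new estimator has the same asymptotic distribution at the model as Tyler's. It therefore shares the minimax variance property proved by Tyler (1987).

For unknown location we use the embedding of Kent and Tyler (1991). Apply System II in dimension $m+1$ to $(z',1)'$, and write the resulting shape as a multiple of
$$\begin{pmatrix}\Sigma+tt'&t\\t'&1\end{pmatrix}.$$
The pair $(t,\Sigma)$ is affine equivariant, and the number of equations is $m^4/24+O(m^3)$.

**COROLLARY 5.2.** *Let $F_0=\mathcal N_m(t_0,\Sigma_0)$, with $m$ larger than an absolute constant, and let $\varepsilon\le\varepsilon_0$. At each $G=(1-\varepsilon)F_0+\varepsilon H$ these equations have exactly one root, and*
$$\Sigma_0/2\le\Sigma\le2\Sigma_0,\qquad(t-t_0)'\Sigma_0^{-1}(t-t_0)\le1 .$$

REMARK. We have not evaluated the constants, and the proof gives an $\varepsilon_0$ far below $1/2$. Uniqueness is proved on the classes $\mathscr G(V_0)$, not at every distribution. We do not know whether $N$ equations suffice for uniqueness, and we make no claim about algorithms.

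## APPENDIX

PROOF OF THEOREM 3.1. By (A1) we may take $V_0=I$. Fix $1<b<b_T(\varepsilon)$, so that $(1-\varepsilon)g(b)<\varepsilon$. In this proof we write $z=ru$ with $r=|z|$.

*Step 1: a contamination that matches three angular moments.* Let $A=\operatorname{diag}(b^{1/2},1,\dots,1)$ and $F_b=A^{-1}F_0$, and let $\pi$ be the law of $r$ under $F_b$. On the sphere of radius $r$, the density of $F_b$ is proportional to $f_0(r^2(1+(b-1)u_1^2))$, which is nonincreasing in $u_1^2$. Hence
$$\delta(r)=\frac{1-mE_{F_b}(u_1^2\mid r)}{m-1}\ge0,\qquad\int\delta\,d\pi=g(b).$$
Let $\kappa$ be the uniform law on two small opposite caps around the first axis, and put $\eta=(mE_\kappa u_1^2-1)/(m-1)$. As the caps shrink, $\eta\to1$. We can therefore choose them so that $\eta>0$ and $\varepsilon_1=(1-\varepsilon)g(b)/\eta<\varepsilon$.

Let $H_1$ be the product of the radial measure $(1-\varepsilon)\eta^{-1}\delta(r)\pi(dr)$ and the angular law $\kappa$. Its mass is $\varepsilon_1$. Put
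$$G^*=(1-\varepsilon)F_b+H_1+(\varepsilon-\varepsilon_1)\mathcal N_m(0,I).$$
This law has a positive density. It is invariant under $O(1)\times O(m-1)$, and $E_{G^*}(u_1^2\mid r)=1/m$ by construction. Consequently, given $r$, the moments of $u$ of degree at most three are those of $\sigma$.

Let $\bar G$ be the spherical law with the same radial law as $G^*$. Let $\theta_0$ be its root given by (A2). Then $V(\theta_0)=I$.

*Step 2: the estimating functions span a representation.* Let $\mathscr L\subset L^1(\bar G)$ be the span of the components of $\Psi(\cdot,\theta_0)$. Suppose that a bounded function $\phi$ satisfies $\int\phi f\,d\bar G=0$ for all $f\in\mathscr L$. For small $t$, $\theta_0$ is then a root at the probability measure proportional to $(1+t\phi)\bar G$. By (A1), it is also a root at the image of this measure under any $O\in O(m)$. Since $\int f\circ O\,d\bar G=0$, we obtain $\int\phi\,(f\circ O)\,d\bar G=0$ for all $f\in\mathscr L$.

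The space $\mathscr L$ is finite dimensional, so the Hahn–Banach theorem gives $f\circ O\in\mathscr L$. Thus $\mathscr L$ is a representation of $O(m)$ of dimension at most $k$.

*Step 3: there are no harmonics of degree four or more.* The spaces $\mathscr H_j$ are irreducible and mutually inequivalent, and $h_j\ge h_4$ for $j\ge4$. In case (a), no $\mathscr H_j$ with $j\ge4$ can occur in $\mathscr L$.

In case (b), send $f\in\mathscr L$ to the gradient at $0$ of $B\mapsto E_{\bar G}f(e^Bz)$. This map is well defined because $\bar G$ has a positive density. By (A3), it is a nonzero equivariant map from $\mathscr L$ to $\mathscr S\cong\mathscr H_2$. So $\mathscr H_2$ occurs in $\mathscr L$. Since $k<h_2+h_4$, again no $\mathscr H_j$ with $j\ge4$ occurs.

For a bounded function $\phi(r)$, the pairing $(f,\chi)\mapsto\int f(ru)\phi(r)\chi(u)\,d\bar G$ on $\mathscr L\times\mathscr H_j$ is invariant. It therefore vanishes for $j\ge4$. Hence, for each $f\in\mathscr L$ and almost every $r$, the function $u\mapsto f(ru)$ agrees almost everywhere with a polynomial of degree at most three.

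All norms on these polynomials are equivalent, so $f$ is $G^*$-integrable. By Step 1, $E_{G^*}f=E_{\bar G}f=0$. Thus $\theta_0$ is a root at $G^*$, and $A\theta_0$ is a root at $AG^*\in\mathscr F_\varepsilon$. Its shape has condition number $b$. Letting $b\uparrow b_T(\varepsilon)$ proves the lower bound.

*Step 4: Tyler's equations.* We recall Adrover's upper bound. Let $\varepsilon<1/m$. Every proper subspace has mass less than $1/m$ under the conditional law of $G$ given $z\neq0$, so a root $V$ exists [Dümbgen and Tyler (2005)]. Let $b=\gamma(V,I)$.

In suitable coordinates, under $F_0$, the vector $V^{-1/2}z$ has the direction of $W^{1/2}y$. Here $y\sim\sigma$, and $W$ is diagonal with nondecreasing entries, the first being $1/b$ and the last $1$. Tyler's equations give $(1-\varepsilon)E_{F_0}u_m^2\le1/m$. Raising the intermediate entries of $W$ to $1$ lowers $E_{F_0}u_m^2$ to $(1+g(b))/m$. Therefore $g(b)\le\varepsilon/(1-\varepsilon)$. □

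The remaining proofs use the following notation. For a measure $\mu$ of mass at most one and an $\mathscr S$-valued function $Z$, put
$$[Z]_{\mu,j}=\sup_{D\in\mathscr S,\,|D|=1}\|\langle D,Z\rangle\|_{L^j(\mu)},\qquad[Z]_\mu=[Z]_{\mu,2}.$$
For any operator $T$ on $\mathscr S$, the singular value decomposition gives

(A.1) $$\|\langle Z_1,TZ_2\rangle\|_{L^j(\mu)}\le\|T\|_1\,[Z_1]_{\mu,2j}\,[Z_2]_{\mu,2j}.$$

Given $B\in\mathscr S$ and a random unit vector $u$, put $u_t=e^{tB/2}u/|e^{tB/2}u|$ and $X_t=X(u_t)$. Let $\Gamma$ be the self-adjoint operator that sends $D\in\mathscr S$ to the traceless part of $(BD+DB)/2$. Then $\|\Gamma\|\le|B|$. Differentiation gives

(A.2) $$\dot X_t=J(u_t)B=(\Gamma-b_t)X_t+(c/m)B,\qquad b_t=u_t'Bu_t .$$

**LEMMA A.1.** *Let $|B|\le1$, $R\ge1$ and $j\ge2$.*

(a) *If $[X_t]_{\mu,j}\le R$ for one $t\in[0,1]$, then $[d^iX_t/dt^i]_{\mu,j}\le CR|B|^i$ for $i=0,1,2$ and all $t\in[0,1]$.*

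(b) *Suppose that $\mu$ has mass at least $0.9$, that $\int X_0\,d\mu=0$ and that $[X_0]_\mu\le R$. If $m\ge CR^2$ and $|B|\le1/(CR)$, then*
$$\int J(u)\,d\mu\ge\mathrm{Id}/2,\qquad\Big|\int X_1\,d\mu\Big|\ge|B|/4 .$$

PROOF. (a) We have $|b_t|\le|B|$ and $0\le\dot b_t=u_t'B^2u_t-b_t^2\le|B|^2$. By (A.2), $[\dot X_t]_{\mu,j}\le|B|(2[X_t]_{\mu,j}+1)$. The cases $i=0,1$ follow from the Minkowski and Gronwall inequalities. For $i=2$, use $\ddot X_t=(\Gamma-b_t)\dot X_t-\dot b_tX_t$.

(b) Let $\mu_0$ be the mass of $\mu$. Then $\int uu'\,d\mu=\mu_0I/m$, so
$$\int J\,d\mu=\frac{c\mu_0}{m}\mathrm{Id}-\frac1c\int X_0\otimes X_0\,d\mu\ge\Big(\frac{0.9}{\sqrt2}-\frac{R^2}{c}\Big)\mathrm{Id}\ge\frac12\mathrm{Id}.$$
By (a) and Taylor's formula, $|\int X_1\,d\mu|\ge|B|/2-CR|B|^2$. □

PROOF OF LEMMA 4.1. Take $V_0=I$, and write $E$ for $E_G$. By (4.4), $0\le K\le(1+x)\mathrm{Id}$.

*Step 1: little mass is downweighted.* By (4.1) and (4.4), $Ewq\le\tau x+\operatorname{tr}U\le2a$. The definition of $\ell$ gives $Ew\ell^2\le a^2$. On $\{w<1\}$ we have $ws=1$, so
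$$G(w<1)\le Ew(q+|\ell|)\le3a .$$
Hence $Ew\ge1-3a$ and $\omega\ge1/2$. The measure $M_w=wM$ has mass at least $1-4a$. By (4.5) and the Cauchy–Schwarz inequality,

(A.3) $$\Big|\int Y\,dM_w\Big|\le a+\sqrt{6a}\le C\sqrt a .$$

*Step 2: a one-sided bound for the shape.* Let $W$ be the multiple of $V^{-1}$ with trace $m$. Put $A=W-I\in\mathscr S$, $y=z/|z|$ and $v=y'Wy$. Then
$$u=W^{1/2}y/\sqrt v,\qquad v=1+\langle A,Y\rangle/c,\qquad|A|\le m .$$
So (A.3) gives $\int v\,dM_w\le2$.

Let $y_0$ be a unit eigenvector of $W$ for its largest eigenvalue $\lambda$. Put
$$\xi=m(y_0'y)^2=1+(m/c)\langle y_0y_0'-I/m,Y\rangle .$$
By (A.3) and (4.5), $\int\xi\,dM_w\ge1/2$ and $\int\xi^2dM_w\le C$. Hölder's inequality then gives $\int\xi^{1/2}dM_w\ge1/C$.

On the other hand, $\lambda\xi=v\,m(y_0'u)^2$, and $Ew\,m(y_0'u)^2=Ew\le1$ by (4.4). The Cauchy–Schwarz inequality gives $\lambda^{1/2}\int\xi^{1/2}dM_w\le\sqrt2$. Therefore $\lambda\le C$ and $|A|\le C\sqrt m$.

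*Step 3: the shape is controlled by the kurtosis.* Let $D\in\mathscr S$ with $|D|=1$. Let $\tilde D$ be the traceless part of $W^{1/2}DW^{1/2}$, so that $|\tilde D|\le C$. Then

(A.4) $$v\langle D,X\rangle=\langle\tilde D,Y\rangle+(c/m)\langle D,A\rangle .$$

On $\{v\ge1/2\}$, this gives $\langle D,X\rangle^2\le8\langle\tilde D,Y\rangle^2+8|A|^2$. On $\{v<1/2\}$, we have $\langle D,X\rangle^2\le c^2\le4\langle A,Y\rangle^2$. Thus, by (4.5),

(A.5) $$[X]_M\le C(1+|A|).$$

If $A\ne0$, take $D=A/|A|$ and integrate (A.4) with respect to $M_w$. Using (A.3),
$$|A|\le C\Big(\Big|\int\langle D,X\rangle dM_w\Big|+\int|v-1|\,|\langle D,X\rangle|\,dM+\sqrt a\Big).$$
By (4.4), the first integral equals $-\int w\langle D,X\rangle\,d(G-M)$. Its absolute value is at most $a\sqrt{1+x}$, because $G-M$ has mass at most $a^2$. By (4.5) and (A.5), the second integral is at most $C|A|(1+|A|)/c\le C|A|/\sqrt m$. For large $m$ it can be absorbed into the left side, and we obtain

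(A.6) $$|A|\le C(\sqrt a+a\sqrt{1+x}).$$

*Step 4: the kurtosis is bounded.* Since $ws\le1$ and $Ew\ell^2\le a^2$,
$$\tau x/2\le\omega\langle U,K\rangle=Ewq\le\int q\,dM+\int w(s-\ell)\,d(G-M)\le\int q\,dM+2a^2 .$$
By (A.1), (A.5) and (A.6), $\int q\,dM\le C\tau(1+a^2x)$. For small $a$, it follows that $\tau x\le Ca^2$.

If $x\ge1$, the definition of $\tau$ gives $\tau x\ge(a^2/2)\min(x,1/a)$. Hence $\min(x,1/a)\le C$, and so $x\le C$ when $a$ is small. Now (A.6) gives $|A|\le C\sqrt a$, and therefore $\rho(V,I)\le C\sqrt a$.

*Step 5: the bound on $L$.* Lemma A.1(b) with $\mu=wG$ gives $EwJ\ge\mathrm{Id}/2$. For $B\in\mathscr S$ with $|B|=1$, (A.1), (A.2) and Lemma A.1(a) give
$$|\langle B,EwJUX\rangle|=|Ew\langle\dot X_0,UX\rangle|\le C\tau .$$
The second equation in (4.3) now yields $|L|\le C\tau\le Ca^2$. For small $a$, the denominator of $\ell$ is therefore $1$. In System I, $L=0$ by definition. □

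PROOF OF LEMMA 4.2. Consider two roots, and mark the quantities belonging to the second with an asterisk. By equivariance we may assume that $V=I$ and $V^*=e^{-B}$, with $B\in\mathscr S$. By Lemma 4.1, $|B|\le C\sqrt a$. Then $X=X_0$ and $X^*=X_1$. By Lemmas 4.1 and A.1(a), $[X_t]_{wG}$ and $[X_t]_{w^*G}$ are at most $C$ for $t\in[0,1]$. Put
$$\Delta^2=E\,\frac{(w-w^*)^2}{ww^*}.$$
Since $Ew^*X_1=0$, Lemma A.1(b) and the Cauchy–Schwarz inequality give

(A.7) $$|B|\le4|EwX_1|=4|E(w-w^*)X_1|\le C\Delta .$$

We claim that

(A.8) $$\tau(x)(x^*-x)\ge E(w^*-w)s-Ca\Delta^2 .$$

If $x=0$, then $\tau=0$, $U=0$, $L=0$ and $s=0$, so the claim is trivial. Let $x>0$.

*Step 1: transporting $U$ from one root to the other.* Define
$$\nu_t=\big(\operatorname{tr}P^{p'}e^{-2p't\Gamma}\big)^{1/p'},\qquad U_t=\nu_t^{-1}e^{-t\Gamma}Ue^{-t\Gamma}.$$
The Lieb–Thirring inequality states that $\operatorname{tr}(TPT)^r\le\operatorname{tr}(T^rP^rT^r)$ for positive semidefinite $T,P$ and $r\ge1$ [see Araki (1990)]. It gives $\|U_t\|_{p'}\le\tau$. By Hölder's inequality for Schatten norms,

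(A.9) $$\tau x^*\ge\langle U_1,K^*-\mathrm{Id}\rangle .$$

Since $\operatorname{tr}P^{p'}=1$, the function $\nu_t^{p'}$ is the Laplace transform of a probability measure on $[-4|B|,4|B|]$. Hence $\nu_0=1$, and
$$\|d^iU_t/dt^i\|_1\le C\tau|B|^i,\qquad i=0,1,2,\quad t\in[0,1].$$
At $t=0$ we have $\dot\nu_0=-2\operatorname{tr}(P^{p'}\Gamma)$ and $\dot U_0=-\Gamma U-U\Gamma-\dot\nu_0U$. Because $P(K-\mathrm{Id})=(K-\mathrm{Id})P=xP^{p'}$, it follows that

(A.10) $$\langle\dot U_0,K-\mathrm{Id}\rangle=0 .$$

*Step 2: a second-order expansion.* Put
$$f_t=\langle X_t,U_tX_t\rangle+\langle L,X_t\rangle,\qquad\varphi(t)=Ew^*f_t-\operatorname{tr}U_t .$$
Then $f_0=s$. By (4.4) and (A.9), $\tau x^*\ge\varphi(1)$. By (4.1) and (4.4), $\tau x=Ews-\operatorname{tr}U$. By (A.1) and Lemma A.1(a), $|\varphi''|\le C\tau|B|^2$ on $[0,1]$. Therefore
$$\tau(x^*-x)\ge E(w^*-w)s+\varphi'(0)-C\tau|B|^2 .$$
Furthermore, by (A.10) and the second equation in (4.3),
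$$Ew\dot f_0-\operatorname{tr}\dot U_0=\langle\dot U_0,K-\mathrm{Id}\rangle+\langle B,EwJ(2UX+L)\rangle=0 .$$
Hence $\varphi'(0)=E(w^*-w)\dot f_0$, and so $|\varphi'(0)|\le\Delta\,(Eww^*\dot f_0^{\,2})^{1/2}$.

*Step 3: bounding the linear term.* When we compute $\dot f_0$ from (A.2), the terms $\langle UX,\Gamma X\rangle$ cancel, leaving
$$\dot f_0=-(2b_0+\dot\nu_0)\,q+2(c/m)\langle UB,X\rangle+\langle L,\dot X_0\rangle .$$
The last two terms have $L^2(wG)$ norm at most $C\tau|B|$. In the first term, $|2b_0+\dot\nu_0|\le4|B|$. From $ws\le1$ we get $wq\le1+w|\ell|$. Applying this twice gives
$$wq^2\le q+|\ell|\,wq\le q+|\ell|+\ell^2 .$$
Thus $Eww^*q^2\le Ew^*(q+|\ell|+\ell^2)\le C\tau$. It follows that $|\varphi'(0)|\le C\sqrt\tau\,|B|\Delta$. Together with (A.7) and $\tau\le a^2$, this proves (A.8).

*Step 4: conclusion.* Add (A.8) to the same inequality with the two roots interchanged:
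$$(\tau(x)-\tau(x^*))(x^*-x)\ge E(w^*-w)(s-s^*)-Ca\Delta^2 .$$
The left side is nonpositive, because $x,x^*\le C\le1/a$ and $\tau$ is nondecreasing on $[0,1/a]$. The function $s\mapsto\max(1,s)$ is nondecreasing and 1-Lipschitz, so
$$(w^*-w)(s-s^*)\ge(w^*-w)(1/w-1/w^*)=\frac{(w-w^*)^2}{ww^*}.$$
Hence $0\ge(1-Ca)\Delta^2$, and $\Delta=0$. Therefore $w=w^*$ almost surely, and $B=0$ by (A.7). The first equation in (4.3) gives $Q=Q^*$. The second gives $L=L^*$, since $EwJ$ is invertible. □

PROOF OF LEMMA 4.3. Take $V_0=I$, $M=(1-\varepsilon)F_0$ and $V=e^{-B}$. By Lemma 4.1, $|B|=\rho(V,I)\le C\sqrt a$ and $x\le C$.

We use Gaussian hypercontractivity: a polynomial $f$ of degree at most two in a standard normal vector satisfies $\|f\|_{L^j}\le(j-1)\|f\|_{L^2}$ for $j\ge2$ [Janson (1997), Theorem 5.10]. Apply it to $z'Dz=|z|^2\,y'Dy$, whose two factors are independent. This gives $[Y]_{F_0,j}\le2j$. Lemma A.1, applied to the path from $Y$ to $X$, now gives

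(A.11) $$[X]_{F_0,j}\le Cj,\qquad\|E_{F_0}X\otimes X-\mathrm{Id}\|\le C|B|,\qquad|B|\le4|E_{F_0}X| .$$

By (A.1) and Lemma 4.1, $\|s\|_{L^j(F_0)}\le C\tau j^2$. If $x>0$, choose $j=2\log(e+1/x)$. Then this norm is at most $Ca^2\le a/e$, and Markov's inequality gives
$$F_0(w<1)\le ae^{-j}\le ax^2 .$$
The bound $F_0(w<1)\le ax^2$ also holds when $x=0$, since then $s=0$.

Write $wG=M-M_1+M_2$, where $M_1=(1-w)M$ and $M_2=w(G-M)$. The measure $M_1\le F_0$ has mass at most $ax^2$, and $M_2$ has mass at most $\varepsilon$. By Hölder's inequality and (A.11),
$$\Big|\int X\,dM_1\Big|+\Big\|\int X\otimes X\,dM_1\Big\|\le C(ax^2)^{3/4}\le C\sqrt a\,x^{3/2}.$$
Put $\zeta=\int X\,dM_2$. The first identity in (4.4) and (A.11) give

(A.12) $$|B|\le C(|\zeta|+\sqrt a\,x^{3/2}).$$

The second identity in (4.4) gives $\|\int X\otimes X\,dM_2\|\le C(x+|B|+\varepsilon)$. By the Cauchy–Schwarz inequality,

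(A.13) $$|\zeta|^2\le C\varepsilon\,(x+|B|+\varepsilon).$$

Next, $\omega\tau x=E_Gwq-\operatorname{tr}U+(1-\omega)\operatorname{tr}U$, and $1-\omega\le\varepsilon+ax^2$. We also have
$$\int q\,dM\le(1+C|B|)\operatorname{tr}U,\qquad\int q\,dM_2=\int ws\,d(G-M)-\langle L,\zeta\rangle\le\varepsilon+C\tau|\zeta| .$$
Therefore, if $x>0$,

(A.14) $$x\le C(|B|+|\zeta|+ax^2+\varepsilon/\tau).$$

Put $\Lambda=\log(1/\varepsilon)$. Either $x\le\varepsilon$, or else $\varepsilon/\tau\le4\varepsilon\Lambda^2/a^2$. In the latter case, insert (A.12) into (A.14). The terms $ax^2$ and $\sqrt a\,x^{3/2}$ can be absorbed, since $x\le C$ and $a$ is small. In both cases we obtain
$$x+|B|\le C(|\zeta|+\varepsilon\Lambda^2/a^2).$$
Now (A.13) yields $|\zeta|\le C\varepsilon\Lambda/a$, and hence $x\le C\varepsilon\Lambda^2/a^2$. Since $(\varepsilon\Lambda^2)^{3/2}\le C\varepsilon\Lambda$, (A.12) gives $|B|\le C_a\varepsilon\Lambda$.

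If $G=F_0$, these bounds hold for every small $\varepsilon>0$, so $x=0$ and $B=0$. Then $U=0$, $L=0$, $w=1$ and $Q=E_\sigma u^{\otimes4}$. These values do form a root. □

PROOF OF LEMMA 4.4. Take $V_0=I$, $F=\mathcal N_m(0,I)$ and $G_t=(1-t)G+tF$. Each $G_t$, $0\le t\le1$, belongs to $\mathscr G(I)$.

Using $\log V$ as a coordinate, identify the parameter space of either system with a Euclidean space. The left sides of the equations take values in a space of the same dimension, and are jointly continuous in $t$ and the parameter. By Lemma 4.1, the $V$ and $L$ components of all roots lie in a fixed bounded set. So does $Q$, which is the fourth moment of a measure of mass at most one on the sphere. The Brouwer degree on a large ball is therefore the same for $G$ and for $F$. By Lemma 4.3, it equals the index of the single root at $F$.

Near that root $w\equiv1$, and the first equation reads $E_Fu^{\otimes4}-Q=0$. Its derivative in $(V,Q)$ is nonsingular. Indeed, $Q$ ranges over $\mathscr Q_1$ or $\mathscr Q_0$, and modulo these directions the equation reduces to $E_FX=0$. By Lemma A.1(b), the latter has a nonsingular derivative in $V$. So the index for System I is $\pm1$.

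For System II, multiply the term $2UX$ in the second equation by a factor that decreases from $1$ to $0$. Throughout this homotopy, in a fixed small neighborhood of the root, the first equation determines $(V,Q)$ and forces $U=0$. The second then forces $L=0$. At the end of the homotopy the map is smooth, with a nonsingular block triangular derivative. The index is again $\pm1$.

In both cases the degree is nonzero, so a root at $G$ exists. □

PROOF OF COROLLARY 5.1. (a) Let $F_n$ be the empirical law of the clean sample. The operators $Y\otimes Y$ are positive semidefinite, with norm $d$ and mean Id. By the matrix Chernoff bound [Tropp (2012), Theorem 1.1], $\|E_{F_n}Y\otimes Y\|>2$ has probability at most $d(e/4)^{n/d}$. By Markov's inequality, $|E_{F_n}Y|>a/2$ has probability at most $4d/(a^2n)$.

Outside these events, let $M$ be the part of $F_n$ that is not replaced. Then $|\int Y\,dM|\le a/2+\sqrt{2\varepsilon_0}=a$, so (4.5) holds. Lemmas 4.1, 4.2 and 4.4 give the result.

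(b) Let $M$ be the part of the empirical law that comes from $F_0$. By the strong law, (4.5) eventually holds. The roots are then unique and lie in a compact set. On that set the empirical equations converge uniformly, because the estimating functions are continuous in the parameter and the direction of $z$. Every limit point of the roots is thus the unique root at $G$.

(c) Tyler's estimator $V_n$ is strongly consistent [Tyler (1987)]. Compute $u$ at $V_n$, and put $Q_n=E_{F_n}u^{\otimes4}\in\mathscr Q_0$. Then $Q_n\to E_\sigma u^{\otimes4}$, so the corresponding operators $U_n$ tend to $0$. Hence
$$L_n=-2(E_{F_n}J)^{-1}E_{F_n}JU_nX\to0 .$$
For large $n$, the score at $(V_n,Q_n,L_n)$ is below $1$ everywhere, so $w\equiv1$. This triple is then a root, and by (b) it is the only one. □

PROOF OF COROLLARY 5.2. By equivariance, take $t_0=0$ and $\Sigma_0=I$. Put $\tilde z=(z',1)'$, and let $c$ and $Y$ refer to dimension $m+1$.

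Let $D$ be symmetric and traceless with $|D|=1$. Under $F_0$, the variable $\tilde z'D\tilde z$ has mean $0$ and variance at most $2$. By hypercontractivity, its $L^4$ norm is at most $3\sqrt2$. Moreover,
$$\langle D,Y\rangle=\frac c{m+1}\,(\tilde z'D\tilde z)\,\frac{m+1}{1+|z|^2}.$$
As $m\to\infty$, the first factor tends to $2^{-1/2}$ and the last tends to $1$ in $L^4$. Hence $|E_{F_0}Y|\to0$ and $\limsup\|E_{F_0}Y\otimes Y\|\le1$.

For large $m$, the law of $\tilde z$ under $G$ therefore belongs to $\mathscr G(I)$. By Lemmas 4.1, 4.2 and 4.4, it has a unique root, whose shape has condition number at most $2$.

Scale this shape so that its last diagonal entry is $1$. Its eigenvalues then lie in $[1/2,2]$. The same is true of the Schur complement $\Sigma$. Finally, $t$ is an off-diagonal block of the scaled matrix minus $I$, so $|t|\le1$. □
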